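# How Little Can Local Queries Drift? A Tight Bound for Parallel Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ machines that minimize a smooth convex objective using $R$ communication rounds of $K$ local steps each. SLowcal-SGD keeps the machines' query points closer together than Local-SGD does, by a factor of $R$. We ask how much closer any algorithm can keep them while being more accurate than accelerated Minibatch-SGD. We prove a lower bound for all randomized algorithms, and give an algorithm that matches it up to a constant once $K$ is large enough and $R\ge\max\{6,\ln^2M\}$, in the range of accuracies specified below. With few machines, the factor $R$ gained by slow queries is optimal, both for sampling noise and for heterogeneity. With many machines it can be improved, and the optimal drift grows only logarithmically in the inverse error.

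## 1 Introduction

Local update methods let each machine take several gradient steps between communications. The machines then query gradients at different points, and the average of their gradients is biased. The spread of the query points, which we call the *drift*, is the central quantity in most analyses of these methods.

The two standard baselines sit at opposite ends. Minibatch-SGD has no drift, but it updates only once per round. Local-SGD updates at every step and pays for its drift. Dahan and Levy (2024) proposed SLowcal-SGD, which queries at slowly changing averages (Cutkosky, 2019) and reduces the drift by a factor of $R$. Their Appendix E presents it as a step toward an ideal method that profits from every local step and has no drift. We determine how close one can come to this ideal.

Let $L$ be the smoothness, $B$ the distance to a minimizer, $\sigma^2$ the gradient variance, and $G$ the dissimilarity between machines. Define
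$$
\nu:=\frac{\sigma}{\sqrt K}+G,\qquad \rho_0:=\frac{B}{\sqrt{MR^3}},\qquad \varepsilon_0:=\min\Big\{\frac{LB^2}{R^2},\ \nu B\sqrt{\frac MR}\Big\}.
$$
Accelerated Minibatch-SGD reaches error $O(LB^2/R^2+\sigma B/\sqrt{MKR})$ with zero drift (Lan, 2012). The question therefore concerns errors below $LB^2/R^2$. Suppose that $R\ge\max\{6,\ln^2M\}$ and
$$
C\Big(\frac{LB^2}{KR^2}+\frac{\nu B}{\sqrt R}\Big)\le\varepsilon\le c\,\frac{LB^2}{R^2}.
$$
We show that the least drift with which error $\varepsilon$ can be guaranteed in every dimension is
$$
\Theta\big(\rho_0\ln(1+\varepsilon_0/\varepsilon)\big).\tag{1}
$$

For $\varepsilon\ge\varepsilon_0$, expression (1) is of order $\nu B^2/(\varepsilon R^2)$. This is the drift that SLowcal-SGD has on linear losses, so further averaging, other weights, control variates and nonlinear updates cannot improve its order. When $M$ is bounded, this law holds throughout the range. For $\varepsilon\ll\varepsilon_0$, which requires many machines, the dependence on $1/\varepsilon$ becomes logarithmic.

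**Table 1.** Drift at target error $\varepsilon$, up to constants. The first two rows are computed on linear losses in Appendix A. The last two hold in the range above.

| Method | Drift |
|---|---|
| Local-SGD | $\nu B^2/(\varepsilon R)$ |
| SLowcal-SGD (Dahan and Levy, 2024) | $\nu B^2/(\varepsilon R^2)$ |
| Scout-SGD (Theorem 2) | $\rho_0\ln(1+\varepsilon_0/\varepsilon)$ |
| **Lower bound:** every algorithm (Theorem 1) | $\rho_0\ln(1+\varepsilon_0/\varepsilon)$ |

**Related Work.** Lower bounds on the *error* are known for Local-SGD (Woodworth et al., 2020; Glasgow et al., 2022; Patel et al., 2024, 2026), for SCAFFOLD (Tovmasyan et al., 2026), and for fixed local filters (Wang, 2026). They concern specific update rules. Woodworth et al. (2021) show that every algorithm has error $\Omega(\min\{LB^2/(R^2\log^2M),\sigma B/\sqrt{KR}\})$, so our condition $\varepsilon\gtrsim\sigma B/\sqrt{KR}$ is essentially necessary. On the algorithmic side, Yuan and Ma (2020) limit acceleration in order to control drift, and Dahan et al. (2026) continue the effort to reduce it. We know of no earlier lower bound on the drift of arbitrary multi-round algorithms in this setting.

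Two other lines of work are closest to ours. Ahn et al. (2022) bound from below the distance between the outputs of two independent runs of a first-order method; see also Zhang et al. (2023). This corresponds to $R=1$, whereas our machines can remove their disagreement after every round.

Carmon et al. (2020) show that about $(B/r)^{2/3}$ minimizations over balls of radius $r$ are necessary and sufficient for convex optimization, up to logarithms. This explains the exponent in $\rho_0$. It does not bound the drift, because machines can travel far together. Our proof quantifies how noise and heterogeneity prevent them from doing so, and it also identifies the logarithm.

Our hard instance modifies the chain of Nemirovski (1994). It uses a norm term as in Bubeck et al. (2019), the entmax smoothing of Peters et al. (2019), and Gaussian conditioning as in Bayati and Montanari (2011). Our algorithm draws on Monteiro and Svaiter (2013), gradient sliding (Lan, 2016), and the momentum damping of Carmon et al. (2022).

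## 2 Setting: Drift in Parallel Stochastic Optimization

We minimize $f=\frac1M\sum_{i\in[M]}f_i$ over $\mathbb R^d$, with $M\ge2$. When machine $i$ queries a point $x$, it draws a fresh sample and receives an unbiased estimate of $\nabla f_i(x)$, which we call the *response*.

**General Parallelization Scheme.** Round $r\in[R]$ consists of the steps $t=rK,\dots,rK+K-1$. At each step, every machine $i$ queries one point $x_t^i$. This point may be any measurable function of:

- all responses from earlier rounds;
- machine $i$'s own earlier responses in the current round;
- random coins shared by all machines.

The output may depend on everything. Messages are unrestricted, and the algorithm knows all problem parameters.

**Assumptions.** In an *instance*, each $f_i$ is convex and $L$-smooth, and $f$ has a minimizer $w^*$ with $\|w^*\|\le B$. Responses have variance at most $\sigma^2$, and
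$$
\|\nabla f_i(x)-\nabla f(x)\|\le G\qquad\text{for all }i,x.
$$
Up to a constant, this implies both dissimilarity conditions of Dahan and Levy, so our lower bound also holds under theirs. A bound at $w^*$ alone would not suit our question, since under it no zero-respecting algorithm beats $LB^2/R^2$ (Patel et al., 2024).

**Drift.** For vectors $y^0,\dots,y^{M-1}$ with mean $\bar y$, let $\operatorname{sd}(y^i):=(\frac1M\sum_i\|y^i-\bar y\|^2)^{1/2}$. This is a seminorm. The drift at step $t$ is
$$
\Gamma_t:=\operatorname{sd}(x_t^i).
$$
Then $2\Gamma_t^2=M^{-2}\sum_{i,j}\|x_t^i-x_t^j\|^2$ is the quantity that Dahan and Levy control. The bias of the averaged gradient is at most $L\Gamma_t$.

**Definition.** *An algorithm is $\varepsilon$-accurate if, on every instance, $f(x_{\rm output})-f(w^*)\le\varepsilon$ with probability at least $2/3$. Its drift is the supremum, over instances, values of the coins and rounds $r$, of $\mathbb E\max_{t\in\text{round }r}\Gamma_t$. The expectation is over the samples.*

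By Markov's inequality, an algorithm with expected excess loss at most $\varepsilon/3$ is $\varepsilon$-accurate.

**Notation:** $[n]=\{0,\dots,n-1\}$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

## 3 Our Approach

Section 3.1 describes the function behind the lower bound, and Section 3.2 describes the matching algorithm. The guarantees follow in Section 3.3.

### 3.1 A Chain with Decaying Slopes

Fix an integer $N$, numbers $\theta,\gamma>0$, and $0<\beta\le\min\{1/2,N^{-1/2}\}$. Put $\delta=\beta\theta/4$ and $\gamma_j=\gamma(1-\beta)^j$. For $a=(a_0,\dots,a_N)$, define
$$
\Phi(a):=\max_{\lambda\ge0,\ \sum_j\lambda_j=1}\ \sum_{j=0}^N\gamma_j\Big(\lambda_j(a_j+\theta)-\tfrac23\delta\lambda_j^{3/2}\Big).\tag{2}
$$
The maximizer is unique. We say that *link $j$ is active* at $a$ if $\lambda_j>0$.

**Lemma 1.**

1. *$\Phi$ is convex and nondecreasing in each coordinate. Its gradient is $(\gamma_j\lambda_j)_j$, and $\|\nabla\Phi(a)-\nabla\Phi(a')\|_2\le(4\gamma/\delta)\|a-a'\|_\infty$.*
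2. *$\max_j\gamma_j(a_j+\theta-\delta)\le\Phi(a)\le\max_j\gamma_j(a_j+\theta)$.*
3. *If link $k$ is active, then $\gamma_j(a_j+\theta-\delta)<\gamma_k(a_k+\theta)$ for every $j$. If also $a_k\le\delta$, then $a_j\le-\delta\sqrt{k-j}$ for every $j<k$.*

Part 3 says that discovering a new link requires a displacement along all earlier links. Faster decay of the slopes makes this displacement larger, which produces the logarithm in (1). The $\ell_\infty$ norm in part 1 lets us perturb all links differently on different machines while keeping their gradients close everywhere.

### 3.2 Scout-SGD

Like SLowcal-SGD, our algorithm maintains a fast iterate $w$ and a slow average $x$. It works in *stages* of two rounds. Machine $0$ explores in the first round, and all machines evaluate its path in the second.

In early stages, the other machines stay near machine $0$ by running the same local procedure. Once this becomes too noisy, they stay at the anchor, and machine $0$ is confined to a small ball around it.

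> **Algorithm 1: Scout-SGD**
>
> **Parameters:** $m=\lfloor R/6\rfloor$, $D_0=3B/\sqrt m$, $h_1=48B^2/(\varepsilon m^2)$, and $h_0=\min\{h_1,B^2/(\varepsilon_0R^2)\}$. Define $\tau>0$ by $(1+\tau/8)^m=2\sqrt{h_1/h_0}$.
>
> **Initialize** $x=w=0$ and $A=0$. Repeat the following stage $3m$ times.
>
> 1. *Anchor.* Set $h=\min\{h_1,\max\{h_0,\tau^2A\}\}$, and let $\alpha>0$ solve $4\alpha^2=h(A+\alpha)$. Put $A'=A+\alpha$ and $y=(Ax+\alpha w)/A'$. Let $H=1$ if $h\le1/L$, and $H=K$ otherwise. Put $\eta=h/H$. In this stage, a *gradient* is the mean of $K/H$ responses at one point.
> 2. *Exploration round.* Machine $0$ runs $u_0=y$, $u_{k+1}=u_k-\eta g_k$, where $g_k$ is its gradient at $u_k$. Let $n$ be the first $k\le H$ with $\|u_k-y\|>hD_0/\alpha$, or $n=H$ if there is none.
>    - If $h=h_0$, every machine runs all $H$ steps of this recursion with its own gradients.
>    - If $h>h_0$, machine $0$ takes only the first $n$ steps, and all other queries of the round are at $y$.
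> 3. *Replay round.* All machines query $u_0,\dots,u_{n-1}$ in unison, and query $y$ in spare steps. Let $\hat g_k$ be the mean of their gradients at $u_k$.
> 4. *Aggregation.* Replace $(A,x,w)$ by
> $$A^+=A+\frac nH\alpha,\qquad x^+=\frac{(1-\frac nH)Ax+\frac{A'}H\sum_{k=1}^nu_k}{A^+},\qquad w^+=w-\frac\alpha H\sum_{k<n}\hat g_k.$$
>
> **Output** $x$. In unused rounds, all machines query $0$.

The algorithm serves to show that the lower bound is exact. It sends up to $K$ vectors per message, and we have not tried to reduce this.

### 3.3 Guarantees & Intuition

**Theorem 1 (Lower bound).** *Let $\varepsilon\le cLB^2/R^2$. In every sufficiently large dimension, every $\varepsilon$-accurate algorithm has drift at least*
$$
c\,\rho_0\min\big\{\ln(1+\varepsilon_0/\varepsilon),\ \sqrt R\big\}.
$$
*Moreover, on some instance, $\max_t\Gamma_t$ is at least this large with probability at least $1/2$ over the coins and samples.*

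**Theorem 2 (Upper bound).** *Let $R\ge6$ and $\varepsilon\ge C\big(LB^2/(KR^2)+\nu B/\sqrt R\big)$. In every dimension, Algorithm 1 is $\varepsilon$-accurate and has drift at most $C\rho_0\ln(1+\varepsilon_0/\varepsilon)$.*

In the range of Theorem 2 we have $\varepsilon_0/\varepsilon\le\sqrt M$. The two theorems therefore give (1) when $R\ge\max\{6,\ln^2M\}$.

**Consequence for Convergence Rates.** When the drift is of order $\rho$, the analysis of Dahan and Levy pays $B^2/(\eta T^2)+\eta T^2L^2\rho^2$, where $T=KR$. This is at least $LB\rho$ for every learning rate. The next result describes the limit of any approach that pays this price.

**Corollary 3.** *Let $M\le R$ and $R\ge6$. If an algorithm is $\varepsilon$-accurate with drift at most $\varepsilon/(LB)$ in every dimension, then*
$$
\varepsilon\ge c\min\Big\{\frac{LB^2}{R^2},\ \frac{\sqrt{L\nu B^3}}{R}\Big\}.
$$
*Conversely, Algorithm 1 has both properties for $\varepsilon=C\big(\frac{LB^2}{KR^2}+\frac{\nu B}{\sqrt R}+\frac{\sqrt{L\nu B^3}}R\big)$.*

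*Proof.* We may assume that Theorem 1 applies, so that $\varepsilon/(LB)\ge c\rho_0\min\{1,\varepsilon_0/\varepsilon\}$. If $\varepsilon_0\ge\varepsilon$, the claim follows from $\rho_0\ge B/R^2$. Otherwise $\varepsilon_0=\nu B\sqrt{M/R}$, and hence $\varepsilon^2\ge cL\nu B^3/R^2$. For the converse, Theorem 2 bounds the drift by $C\rho_0\varepsilon_0/\varepsilon\le C\nu B^2/(\varepsilon R^2)$. ∎

The noise part of $\sqrt{L\nu B^3}/R$ is $L^{1/2}\sigma^{1/2}B^{3/2}/(K^{1/4}R)$, which is the characteristic term in the rate stated for SLowcal-SGD. Thus, wherever this term lies below $LB^2/R^2$, better control of the drift alone cannot improve it. The heterogeneity part, $L^{1/2}G^{1/2}B^{3/2}/R$, does not decrease with $K$.

**Intuition.** To beat the minibatch rate, some machine must act on a direction that it discovered in the current round. If it acts alone, it moves a distance $\delta$ away from the rest, and the drift is about $\delta/\sqrt M$. If the others follow, each uses its own estimate of the direction. These estimates have relative error at least about $\nu/\gamma$, so the drift is about $\delta\nu/\gamma$. Theorem 1 shows that no strategy beats the better of these two.

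### 3.4 Proof Sketch for Theorem 1

We feed $N=2R$ hidden Gaussian directions into $\Phi$. An accurate algorithm must activate the last link, so it must advance by two links per round on average.

We place the hidden directions, the heterogeneity directions and all noise vectors in one Gaussian matrix. In high dimension, an algorithm can correlate its queries only with those combinations of columns that it has received. A machine that moves along a new direction must therefore also move along the noise or heterogeneity that came with it. This gives drift $c\,\delta\min\{\nu/\gamma,1/\sqrt M\}$.

Finally, we let the slopes decay by a total factor of $e^{\Theta(Q)}$, with $Q\approx\ln(e+\varepsilon_0/\varepsilon)$. This makes $\delta$ of order $QB/R^{3/2}$. The full proof is in Appendix B.

## 4 Conclusion

We have identified the least drift needed to improve on accelerated Minibatch-SGD. The law obtained from slow query points is optimal for few machines, and it gives way to a logarithmic law for many. Three questions remain open here.

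**(a)** For $\varepsilon$ below $LB^2/(KR^2)$, Theorem 1 still holds, but we give no matching algorithm.

**(b)** If one sample may be evaluated at several points, our heterogeneity bound still applies, but our argument for noise does not.

**(c)** Our lower bound requires high dimension, and the optimal drift in fixed dimension may be smaller.

## A Explanations Regarding Table 1

Take linear losses with slopes $\pm G$ and Gaussian noise of variance $\sigma^2$.

Local-SGD then has drift of order $\eta(\sigma\sqrt K+GK)=\eta K\nu$. Its optimization term $B^2/(\eta KR)$ equals $\varepsilon$ when this drift is $\nu B^2/(\varepsilon R)$.

For SLowcal-SGD, write $\alpha_t=t+1$ and $\alpha_{s:t}=\alpha_s+\dots+\alpha_t$. Unrolling its updates within round $r$ gives
$$
x_t^i-x_t^j=-\eta\sum_{s=rK}^{t-1}\frac{\alpha_s\alpha_{s+1:t}}{\alpha_{0:t}}(g_s^i-g_s^j).
$$
For $r\ge1$ the coefficient is $\Theta(t-s)$, so the drift is of order $\eta K^2\nu$. The optimization term $B^2/(\eta K^2R^2)$ equals $\varepsilon$ when this drift is $\nu B^2/(\varepsilon R^2)$.

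The heterogeneity part of the squared drift is thus of order $\eta^2K^4G^2$. The proof of Lemma 5 in Dahan and Levy (2024) has $K^3$ in this place. A factor of $K$ appears to be lost there when their $H_t$ is summed over a round. Our proofs use neither that lemma nor their Theorem 2.

## B Proof of Theorem 1

Assume $\nu>0$, since the claim is otherwise trivial.

**The instance.** In (2), take
$$
N=2R,\quad Q=\min\{\ln(e+\varepsilon_0/\varepsilon),\sqrt R\},\quad\beta=\frac Q{4N},\quad\theta=\frac B{20\sqrt N},\quad\gamma=\frac{2e^{Q/2}\varepsilon}\theta.
$$
Then $Q\ge1$, $\beta\le\min\{1/2,N^{-1/2}\}$, and $\delta=QB/(320N^{3/2})$. We distinguish two cases.

- *Noise case, $\sigma/\sqrt K\ge G$.* Set $\kappa=0$. The response to $x_t^i$ is $\nabla f_i(x_t^i)+\sigma\xi_t^i$, where $\xi_t^i\sim\mathcal N(0,I/d)$.
- *Heterogeneous case, $G>\sigma/\sqrt K$.* Set $\kappa=\min\{1/2,G/(84\gamma)\}$. Responses are exact gradients.

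Let $s_i=(-1)^i$. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(z)=\max\{-1,\min\{1,2+z/\delta\}\}$. In particular, $\psi(z)=z$ for $z\ge-\delta$.

Given vectors $v_j,\zeta_j\in\mathbb R^d$ for $1\le j\le N$, define $f_i(x)=\Phi(a^i(x))$, where
$$
a_0^i(x)=4\sqrt{\delta^2+\|x\|^2}-0.8B-\theta,\qquad a_j^i(x)=\langle v_j,x\rangle+\kappa\,\psi(s_i\langle\zeta_j,x\rangle).
$$

**Lemma 2.** *Suppose that the matrix with columns $v_j,\zeta_j$ has all its singular values in $[1/2,2]$. Then the $f_i$ form an instance, and $\min f\le0$. Moreover:*

1. *If $\|x\|\ge B$, then $f(x)>\varepsilon$, and no link $j\ge1$ is active at any $a^i(x)$.*
2. *If $|\langle v_N,x\rangle|\le\delta/2$ and $|\langle\zeta_N,x\rangle|\le\delta/2$, then $f(x)>\varepsilon$.*

We will bound the drift from below by a constant times
$$
\mu:=\delta\min\{\nu/\gamma,\ 1/\sqrt M\}.
$$
To see that this suffices, put $z=\varepsilon_0/\varepsilon$. Since $\nu\ge\varepsilon_0\sqrt R/(B\sqrt M)$, we have
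$$
\frac\nu\gamma\ge\frac{cz}{\sqrt M\sqrt{e+z}}\ge\frac{c\min\{1,z\}}{\sqrt M}.
$$
Hence $\mu\ge c\rho_0Q\min\{1,z\}\ge c\rho_0\min\{\ln(1+z),\sqrt R\}$.

**Reduction to linear spans.** Let $Z$ be the $d\times p$ matrix whose columns are all the $v_j$, $\zeta_j$ and $\xi_t^i$, drawn independently from $\mathcal N(0,I/d)$. Here $p=2N+MKR$. We index the coordinates of $\mathbb R^p$ by these columns.

The response to $x=x_t^i$ is $Zb$ plus a scalar multiple of $x$. The nonzero entries of $b$ are among
$$
b[v_j]=\gamma_j\lambda_j,\qquad b[\zeta_j]=\gamma_j\lambda_j\,\kappa s_i\psi'(s_i\langle\zeta_j,x\rangle),\qquad b[\xi_t^i]=\sigma\ \ \text{(noise case only)}.\tag{3}
$$
Both $b$ and the scalar are determined by $i$, $t$, $x$ and $Z^\top x$.

**Lemma 3.** *Consider a process of $S$ steps. At step $n$ it chooses $x_n\in\mathbb R^d$, observes $Z^\top x_n$, chooses $b_n\in\mathbb R^p$, and observes $Zb_n$. Each choice depends only on earlier observations and independent coins. Then there is a random variable $W$ with $\mathbb EW^2\le pS/d$ such that, for all $n$,*
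$$
\operatorname{dist}\big(Z^\top x_n,\operatorname{span}\{b_1,\dots,b_{n-1}\}\big)\le W\|x_n\|.
$$

For each pair $(r,i)$, apply Lemma 3 to all queries of the rounds before $r$, followed by machine $i$'s queries in round $r$. Apply it once more to all queries followed by the output.

Put $\omega=\mu/4000$. Since $Z^\top Z\to I$ in probability as $d\to\infty$, the following event $\mathcal E$ has probability at least $5/6$ for all large $d$, uniformly over algorithms:

- all singular values of $Z$ lie in $[1/2,2]$;
- every query or output $x$ with $\|x\|\le2B$ has a *proxy* $\hat x\in\mathbb R^p$ with $\|\hat x-Z^\top x\|\le\omega$, which lies in the span of the vectors $b$ of the responses available when $x$ was chosen.

By averaging, fix values of $(v_j,\zeta_j)_j$ under which $\mathcal E$ has conditional probability at least $5/6$. Lemma 2 applies to these values. With probability at least $1/2$, the event $\mathcal E$ holds and the output has excess loss at most $\varepsilon$. From now on we work on this event.

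Let $J_r$ be the largest link $j\ge1$ activated before round $r$, with $J_r=0$ if there is none. We record three facts.

**(F1)** $J_R=N$. Indeed, the output has norm below $B$ by Lemma 2(1). If $J_R<N$, its proxy vanishes at $v_N$ and $\zeta_N$. Lemma 2(2) then gives excess loss above $\varepsilon$.

**(F2)** Let $x_t^i$ be an earliest query that activates a link $k\ge1$. Then $\|x_t^i\|<B$, and its proxy vanishes at $v_k$ and $\zeta_k$. Hence $a_k^i(x_t^i)\le\delta$, and Lemma 1(3) gives $a_j^i(x_t^i)\le-\delta\sqrt{k-j}$ for all $j<k$.

**(F3)** Suppose that some query at step $t$ has norm below $B$. If another has norm above $2B$, then $\Gamma_t\ge B/\sqrt{2M}\ge N\mu$. Otherwise all $M$ proxies exist, and
$$
\Gamma_t\ge\tfrac12\operatorname{sd}(Z^\top x_t^i)\ge\tfrac12\big(\operatorname{sd}(\hat x_t^i)-\omega\big).
$$
The first alternative already implies the bounds on $\Gamma_t$ claimed below, so we treat only the second.

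**The noise case.** Fix a round $r$. Write $J=J_r$ and $k=J_{r+1}$, and suppose that $q:=k-J-1\ge1$. Let $t$ be the first step at which link $k$ is activated, say by machine $i_0$. Put
$$
U^i:=-\sum_{J<j<k}\hat x_t^i[v_j].
$$
By (F2),
$$
U^{i_0}\ge\delta\sum_{l=1}^q\sqrt l-\omega\sqrt q\ge\tfrac12\delta q^{3/2}=:U.
$$

Let $z^i$ be the restriction of $\hat x_t^i$ to the coordinates $\xi_{t'}^i$ with $t'$ in round $r$. The proxies of all other machines vanish on these coordinates.

Expand $\hat x_t^i$ in the vectors $b$ available to machine $i$. By (3), the coefficient of its own response at step $t'$ is $\hat x_t^i[\xi_{t'}^i]/\sigma$. Only its own responses in round $r$ have entries at $v_j$ with $j>J$. In each such response, these entries are nonnegative and sum to at most $\gamma$. Therefore
$$
|U^i|\le\frac\gamma\sigma\|z^i\|_1\le\frac{\gamma\sqrt K}\sigma\|z^i\|.
$$
The square of $\operatorname{sd}$ is additive over disjoint blocks of coordinates, so
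$$
\operatorname{sd}(\hat x_t^i)^2\ge\frac{\operatorname{sd}(U^i)^2}q+\frac{M-1}{M^2}\sum_i\|z^i\|^2\ge\frac{\operatorname{sd}(U^i)^2}q+\frac{\sigma^2}{2\gamma^2K}\bar U^2,
$$
where $\bar U$ is the mean of the $U^i$. Either $\bar U\ge U/2$, or $\operatorname{sd}(U^i)\ge U/(2\sqrt M)$. Since $\sigma/\sqrt K\ge\nu/2$, we obtain
$$
\operatorname{sd}(\hat x_t^i)\ge\frac U2\min\Big\{\frac\sigma{\gamma\sqrt{2K}},\frac1{\sqrt{Mq}}\Big\}\ge\frac{q\mu}{12}.
$$
By (F3), $\Gamma_t\ge q\mu/25$.

By (F1), $\sum_r(J_{r+1}-J_r-1)=N-R=R$. Thus, with probability at least $1/2$,
$$
\frac1R\sum_{r\in[R]}\ \max_{t\in\text{round }r}\Gamma_t\ge\frac\mu{25}.
$$
This proves the claim about $\max_t\Gamma_t$. Taking expectations shows that the drift is at least $\mu/50$.

**The heterogeneous case.** By (F1), some round $r$ has $J_{r+1}\ge J_r+2$. Put $j=J_r+1$. Let $t$ be the first step of this round at which some machine $i_0$ queries a point $x$ with
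$$
\|x\|<B\qquad\text{and}\qquad\max\{|\langle v_j,x\rangle|,|\langle\zeta_j,x\rangle|\}\ge\delta/2.
$$
Such a step exists, by (F2) applied to link $J_{r+1}$.

Responses from earlier rounds have $b[v_j]=b[\zeta_j]=0$. An earlier query in round $r$ either has norm at least $B$, so that $\lambda_j=0$, or has $|\langle\zeta_j,x\rangle|<\delta/2$, so that $\psi'=1$ in (3). Hence there are numbers $U^i$ with
$$
\big(\hat x_t^i[v_j],\ \hat x_t^i[\zeta_j]\big)=U^i\,(1,\kappa s_i)\quad\text{for all }i,\qquad|U^{i_0}|\ge\delta/2-\omega\ge\delta/3.
$$

Let $X=\operatorname{sd}(\hat x_t^i)$. The coordinate $v_j$ gives $X\ge\operatorname{sd}(U^i)$, and therefore $|\bar U|\ge\delta/3-\sqrt MX$. Since $\operatorname{sd}(s_i)\ge0.9$, the coordinate $\zeta_j$ gives
$$
X\ge\kappa\operatorname{sd}(s_iU^i)\ge\kappa\big(0.9|\bar U|-\operatorname{sd}(U^i)\big)\ge0.9\kappa|\bar U|-X/2.
$$
So either $X\ge\delta/(6\sqrt M)$, or $|\bar U|\ge\delta/6$ and $X\ge\kappa\delta/10$. As $G\ge\nu/2$, both alternatives give $X\ge\mu/1680$. By (F3), $\Gamma_t\ge\mu/6000$.

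This happens with probability at least $1/2$. The instance is noiseless, so it happens deterministically for some value of the coins. Both claims follow. ∎

**Remark.** The same proof applies with $\operatorname{sd}$ taken over just two machines, namely $i_0$ and one machine of the opposite sign, and with $M$ replaced by $2$ in $\rho_0$, $\varepsilon_0$ and $\mu$. Consequently, for $\nu B/\sqrt R\le\varepsilon\le cLB^2/R^2$ and *every* $M$, some two machines are at distance at least $c\nu B^2/(\varepsilon R^2)$ with probability at least $1/2$.

## C Proofs of Lemmas 1–3

### C.1 Proof of Lemma 1

The function $\Phi$ is a maximum of affine functions with nonnegative slopes. Danskin's theorem gives its gradient. The optimality conditions in (2) read
$$
\sqrt{\lambda_j}=\frac{(a_j+\theta-\ell/\gamma_j)_+}\delta,\tag{4}
$$
where $\ell=\ell(a)$ is the unique number for which $\sum_j\lambda_j=1$.

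Let $\|a-a'\|_\infty=s$. Then $a_j'-(\ell+\gamma s)/\gamma_j\le a_j-\ell/\gamma_j$ for every $j$, so $\ell'\le\ell+\gamma s$. By symmetry, $|\ell-\ell'|\le\gamma s$. Now (4) gives $\gamma_j|\sqrt{\lambda_j}-\sqrt{\lambda_j'}|\le2\gamma s/\delta$, and hence
$$
\gamma_j|\lambda_j-\lambda_j'|\le\frac{2\gamma s}\delta\Big(\sqrt{\lambda_j}+\sqrt{\lambda_j'}\Big).
$$
Taking Euclidean norms proves part 1.

For part 2, evaluate (2) at the vertices of the simplex to get the lower bound. Drop the negative terms to get the upper bound.

For part 3, equation (4) and $\lambda_j\le1$ give $\gamma_j(a_j+\theta-\delta)\le\ell$. If link $k$ is active, then $\ell<\gamma_k(a_k+\theta)$. This is the first claim.

Suppose also that $a_k\le\delta$. Put $n=k-j\ge1$ and $\pi=1-(1-\beta)^n$. Since $\pi\ge\beta$ and $2\delta=\beta\theta/2$, the first claim gives
$$
a_j\le2\delta-\theta\pi\le-\theta\pi/2.
$$
Finally, $\beta n\le\sqrt n$, so $\pi\ge\beta n/(1+\beta n)\ge\beta\sqrt n/2$. Thus $a_j\le-\delta\sqrt n$. ∎

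### C.2 Proof of Lemma 2

**Convexity and smoothness.** Each $a_j^i$ is convex, and $\Phi$ is convex and nondecreasing. So $f_i$ is convex.

Each $a_j^i$ is $4$-Lipschitz and has a $(4/\delta)$-Lipschitz gradient. The Jacobian of $a^i$ has norm at most $\sqrt{4^2+3^2}=5$. Also $\|\nabla\Phi\|_1\le\gamma$. By Lemma 1, the smoothness of $f_i$ is at most
$$
5\cdot\frac{4\gamma}\delta\cdot4+\frac{4\gamma}\delta=\frac{84\gamma}\delta\le\frac{Ce^{Q/2}\varepsilon R^2}{B^2}\le CL\,\frac{\sqrt{e+\Lambda}}\Lambda,\qquad\Lambda:=\frac{LB^2}{\varepsilon R^2}.
$$
The last step uses $\varepsilon_0/\varepsilon\le\Lambda$. The bound is at most $L$ once $\Lambda$ exceeds a universal constant, which is the hypothesis of Theorem 1.

**Dissimilarity.** The function $\psi$ is $1$-Lipschitz and symmetric about $-2\delta$, so $|\psi(z)-\psi(-z)|\le4\delta$. Hence $\|a^i(x)-a^{i'}(x)\|_\infty\le4\kappa\delta$. The two Jacobians differ by at most $4\kappa$ in norm. Therefore
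$$
\|\nabla f_i(x)-\nabla f_{i'}(x)\|\le5\cdot\frac{4\gamma}\delta\cdot4\kappa\delta+4\kappa\gamma=84\kappa\gamma\le G.
$$

**Values.** There is a point $x^\circ$ with $\langle v_j,x^\circ\rangle=-\theta$ and $\langle\zeta_j,x^\circ\rangle=0$ for all $j$, and with $\|x^\circ\|\le2\theta\sqrt N=B/10$. At this point $a_j^i+\theta\le0$ for every $j\ge0$. Lemma 1(2) gives $f(x^\circ)\le0$.

Let $\|x\|\ge B$. Since $\delta\le\theta\le B/20$, for every $k\ge1$ we have
$$
a_0^i(x)+\theta-\delta\ge3\|x\|+\theta\ge|a_k^i(x)+\theta|.
$$
Lemma 1(3) shows that link $k$ is inactive, and Lemma 1(2) gives $f_i(x)\ge3\gamma B>\varepsilon$. This proves part 1. It also shows that $f$ has a minimizer of norm at most $B$.

Under the hypothesis of part 2, $a_N^i(x)\ge-\delta$. Since $(1-\beta)^N\ge e^{-2\beta N}=e^{-Q/2}$,
$$
f_i(x)\ge\gamma_N(\theta-2\delta)>\gamma e^{-Q/2}\theta/2=\varepsilon.\qquad∎
$$

### C.3 Proof of Lemma 3

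Condition on the coins. Let $P_n$ project onto the orthogonal complement of $x_1,\dots,x_{n-1}$, and let $\Pi_n$ project onto that of $b_1,\dots,b_{n-1}$. Let $q_n$ be the unit vector along $P_nx_n$, or zero if $P_nx_n=0$.

Each observation consists of linear functionals of $Z$, chosen on the basis of earlier observations. Given the observations before step $n$, the matrix $Z$ is therefore an isotropic Gaussian conditioned on the observed linear equations. Every matrix $P_nY\Pi_n$ is orthogonal to those functionals. So $P_nZ\Pi_n$ is conditionally distributed as $P_nZ'\Pi_n$, where $Z'$ is a fresh copy of $Z$.

It follows that $\mathbb E\|\Pi_nZ^\top q_n\|^2\le p/d$. Put $W^2=\sum_{n\le S}\|\Pi_nZ^\top q_n\|^2$.

We have $x_n=\sum_{l\le n}\langle x_n,q_l\rangle q_l$, and $\Pi_n=\Pi_n\Pi_l$ for $l\le n$. By Cauchy–Schwarz,
$$
\|\Pi_nZ^\top x_n\|\le\sum_{l\le n}|\langle x_n,q_l\rangle|\,\|\Pi_lZ^\top q_l\|\le W\|x_n\|.\qquad∎
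$$

## D Proof of Theorem 2

We have $m\ge R/12$. The assumption on $\varepsilon$ gives $h_1\le K/L$, so $\eta\le1/L$ in every stage. From $4\alpha^2=hA'$ we get
$$
\tfrac14\sqrt h\le\sqrt{A'}-\sqrt A\le\tfrac12\sqrt h.\tag{5}
$$
Since $A\le A^+\le A'$, it follows that $\sqrt{A'}\le\frac32m\sqrt{h_1}$ and $\alpha\le mh_1$ throughout.

Define the potential and the normalized displacement of a stage by
$$
\Psi:=A\big(f(x)-f(w^*)\big)+\tfrac12\|w-w^*\|^2,\qquad D:=\frac\alpha h\|u_n-y\|.
$$

**Lemma 4.** *Given the state at the start of a stage,*
$$
\mathbb E\big[\Psi^+-\Psi+\tfrac12D^2\big]\le4\alpha GD_0+14\alpha^2\nu^2.
$$

**Bounding the error.** Summing Lemma 4 over the $3m$ stages gives
$$
\mathbb E\Big[\Psi_{\rm final}+\tfrac12\sum D^2\Big]\le\frac{B^2}2+C\frac{GB^3}{\varepsilon\sqrt m}+C\frac{\nu^2B^4}{\varepsilon^2m}\le B^2.
$$
With probability at least $2/3$, the quantity in brackets is at most $3B^2$. We work on this event.

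Call a stage *full* if $n=H$. Every other stage has $D>D_0$, so there are at most $6B^2/D_0^2<m$ of those. Hence at least $2m$ stages are full.

In a full stage with $h<h_1$, we have $\sqrt h\ge\frac12(\sqrt{h_0}+\tau\sqrt A)$. By (5), such a stage multiplies $\sqrt{h_0}+\tau\sqrt A$ by at least $1+\tau/8$. After $m$ such stages this quantity is at least $2\sqrt{h_1}$, which forces $h=h_1$ from then on.

So at least $m$ full stages have $h=h_1$, and (5) gives $A_{\rm final}\ge m^2h_1/16$. Therefore
$$
f(x)-f(w^*)\le\frac{3B^2}{A_{\rm final}}\le\frac{48B^2}{m^2h_1}=\varepsilon.
$$

**Bounding the drift.** Replay rounds have no drift, and neither do exploration rounds with $H=1$. In the remaining exploration rounds $h>1/L$. We condition on the state at the start of the stage.

**Lemma 5.** *If every machine runs $K$ steps of SGD from a common point with step size $\eta\le1/L$, then $\mathbb E\max_t\Gamma_t\le2\eta K\nu$ over these steps.*

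Suppose first that $h=h_0$. Then $B^2/(\varepsilon_0R^2)\ge h_0>1/L$, so $\varepsilon_0=\nu B\sqrt{M/R}$. Lemma 5 bounds the drift by
$$
2h_0\nu\le C\rho_0\min\{\varepsilon_0/\varepsilon,1\}\le C\rho_0\ln(1+\varepsilon_0/\varepsilon).
$$

Suppose next that $h>h_0$. Then $h\le\tau^2A$, so $\alpha/A'=\frac12\sqrt{h/A'}\le\min\{1,\tau\}$. Machine $0$ queries within distance $hD_0/\alpha=4D_0\alpha/A'$ of $y$, and all other machines query $y$. Thus
$$
\Gamma_t\le\frac{4D_0\min\{1,\tau\}}{\sqrt M}\le\frac{CD_0}{m\sqrt M}\ln\Big(2\sqrt{h_1/h_0}\Big).
$$
In this case $h_0<h_1$, so $h_1/h_0=48R^2\varepsilon_0/(m^2\varepsilon)>1$. In particular $\varepsilon_0/\varepsilon\ge c$, and the last display is at most $C\rho_0\ln(1+\varepsilon_0/\varepsilon)$. ∎

### D.1 Proof of Lemma 4

Write $e_k=u_k-y$ and $\nabla_k=\nabla f(u_k)$. Decompose $g_k=\nabla_k+b_k+\xi_k$, where $b_k=\nabla f_0(u_k)-\nabla_k$. Then $\|b_k\|\le G$, and $\xi_k$ is a martingale difference with conditional variance at most $\sigma^2H/K$. The event $\{k<n\}$ is determined before $\xi_k$ is drawn. All sums below run over $k<n$.

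By Jensen's inequality, and then by smoothness and convexity at $u_k$,
$$
\begin{aligned}
&A^+\big(f(x^+)-f(w^*)\big)-A\big(f(x)-f(w^*)\big)\\
&\quad\le\frac1H\sum\big(A'f(u_{k+1})-Af(x)-\alpha f(w^*)\big)\\
&\quad\le\frac{A'}H\sum\Big(\langle\nabla_k,e_{k+1}\rangle+\frac{L\eta^2}2\|g_k\|^2\Big)+\frac\alpha H\sum\langle\nabla_k,w-w^*\rangle.
\end{aligned}
$$

Given the exploration round, the $\hat g_k$ are independent, with means $\nabla_k$ and variances at most $\sigma^2H/K$. When we expand $\frac12\|w^+-w^*\|^2$ and average over the replay round, the last sum above cancels. Hence
$$
\mathbb E[\Psi^+-\Psi]\le\underbrace{\frac{A'}H\,\mathbb E\sum\Big(\langle\nabla_k,e_{k+1}\rangle+\frac{L\eta^2}2\|g_k\|^2\Big)}_{\rm(A)}+\underbrace{\frac{\alpha^2}{2H^2}\,\mathbb E\Big\|\sum\nabla_k\Big\|^2}_{\rm(B)}+\frac{\alpha^2\sigma^2}{2K}.
$$

**Bounding (A).** Since $e_{k+1}=e_k-\eta g_k$ and $e_0=0$,
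$$
\sum\langle g_k,e_{k+1}\rangle=-\frac{\|e_n\|^2}{2\eta}-\frac\eta2\sum\|g_k\|^2.
$$
The last term absorbs the smoothness term, because $\eta\le1/L$. The stopping rule gives $\|e_{k+1}\|\le(h/\alpha)(D_0+D)$ for $k<n$, which bounds the terms $\langle b_k,e_{k+1}\rangle$. Also,
$$
-\mathbb E\sum\langle\xi_k,e_{k+1}\rangle=\eta\,\mathbb E\sum\|\xi_k\|^2\le Hh\sigma^2/K.
$$
Using $A'h=4\alpha^2$, we obtain
$$
{\rm(A)}\le\mathbb E\big[-2D^2+4\alpha G(D_0+D)\big]+4\alpha^2\nu^2.
$$

**Bounding (B).** We have $\frac1H\sum\nabla_k=-e_n/h-\frac1H\sum(b_k+\xi_k)$. The last term has $L^2$ norm at most $G+\sigma/\sqrt K=\nu$. Hence ${\rm(B)}\le\mathbb ED^2+\alpha^2\nu^2$.

**Combining (A) and (B).** Adding the bounds and using $4\alpha GD\le\frac12D^2+8\alpha^2G^2$ proves the lemma. ∎

### D.2 Proof of Lemma 5

Let $u_k^i$ be the iterates of machine $i$. Let $\tilde u_k$ be exact gradient descent on $f$ from the same point with the same step size. Put $X_k^2=\frac1M\sum_i\|u_k^i-\tilde u_k\|^2$, so that $X_k\ge\operatorname{sd}(u_k^i)$.

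The map $u\mapsto u-\eta\nabla f_i(u)$ is nonexpansive, and $\|\nabla f_i(\tilde u_k)-\nabla f(\tilde u_k)\|\le G$. Writing $\mathbb E_k$ for expectation given the first $k$ steps, we get
$$
\mathbb E_kX_{k+1}^2\le(X_k+\eta G)^2+\eta^2\sigma^2.
$$
Define
$$
Y_k=\sqrt{X_k^2+(K-k)\eta^2\sigma^2}+(K-k)\eta G.
$$
Then $Y_k\ge X_k$ and $Y_0=\eta K\nu$. By Minkowski's inequality,
$$
(\mathbb E_kY_{k+1}^2)^{1/2}\le\sqrt{(X_k+\eta G)^2+(K-k)\eta^2\sigma^2}+(K-k-1)\eta G\le Y_k.
$$
So $Y_k^2$ is a nonnegative supermartingale, and $\Pr(\max_kY_k\ge z)\le Y_0^2/z^2$. Integrating over $z$ gives $\mathbb E\max_kY_k\le2Y_0$. ∎
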